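# Consistency of Nearest Neighbor Clustering by Seed Replacement

Claude

*Autonomous unpublished manuscript*

## Abstract

Nearest neighbor clustering minimizes an empirical quality function over the partitions that are constant on the Voronoi cells of a few sample points. Von Luxburg, Bubeck, Jegelka and Kaufmann (2007) gave a general consistency theorem for this method, based on symmetrization, shattering coefficients and an exponential bound for nearest neighbors. We give a short proof that uses none of these tools. With high probability, the seeds can be replaced by points independent of the data without changing the label of any data point. Consistency then follows from a union bound. The proof is self-contained and works under a weaker rate condition. It also avoids an inequality in the original argument which we show to be false in the stated generality.

## 1 Introduction

A clustering algorithm is consistent if the quality of its output approaches the best quality attainable on the underlying space. Theorem 1 of von Luxburg et al. (2007) asserts this for nearest neighbor clustering; see also the journal version by Bubeck and von Luxburg (2009). The theorem asks very little of the empirical quality function $Q_n$. It need not be an average, unbiased, or symmetric in the data. It only has to concentrate around the true quality $Q$ at each *fixed* clustering.

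The candidates examined by the algorithm are not fixed, since they are built from seed points taken from the sample. One would like to condition on the seeds, as in sample compression arguments (Littlestone and Warmuth, 1986; Kontorovich et al., 2017). But this requires a conditional tail bound, which the theorem does not assume. The only published line of proof we know of proceeds differently. It bounds the uniform deviation of $Q_n$ from $Q$ by symmetrization and a count of Voronoi partitions, and it treats the approximation error with techniques of Fritz (1975).

We do not bound the uniform deviation at all. Two clusterings that agree on the sample have the same value of $Q_n$. So it suffices to find a short list of clusterings, independent of the sample, in which every good candidate has a good twin and every bad candidate has a bad twin. On such a list the assumed tail bound applies directly.

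## 2 Nearest neighbor clustering

Fix the dimension $d$ and the number $K$ of clusters, and write $[m]=\{1,\dots,m\}$. Let $X_1,X_2,\dots$ be i.i.d. with law $\mathbb P$ on $\mathbb R^d$. For a tuple $s=(s_1,\dots,s_m)$ of points, let $v_s(x)$ be the index $i$ minimizing $\|x-s_i\|$, with ties going to the smallest index. The seeds are $S=(X_1,\dots,X_m)$, where $m=m(n)\le n$, and $\mathrm{NN}_m(x)=X_{v_S(x)}$.

Given a predicate $A$ and a sample-based predicate $A_n$, put

$$
\begin{aligned}
\mathcal F&=\{f:\mathbb R^d\to[K] \mid f \text{ is continuous } \mathbb P\text{-a.e. and } A(f)\text{ holds}\},\\
\mathcal F_n&=\{f:\mathbb R^d\to[K] \mid f=f\circ \mathrm{NN}_m \text{ and } A_n(f)\text{ holds}\}.
\end{aligned}
$$

Each member of $\mathcal F_n$ has the form $\ell\circ v_S$ for one of the $K^m$ labelings $\ell:[m]\to[K]$. Let $\widetilde{\mathcal F}_n$ be the union of the classes $\mathcal F_n$ over all possible samples. For a quality function $Q$ with estimator $Q_n$, define

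$$
f^*\in\operatorname*{argmin}_{f\in\mathcal F}Q(f),\qquad
f_n\in\operatorname*{argmin}_{f\in\mathcal F_n}Q_n(f),\qquad
\widetilde f^*=f^*\circ\mathrm{NN}_m .
$$

The algorithm outputs $f_n$. Clusterings are compared by $L_n(f,g)=\mathbb P(f(X)\ne g(X)\mid X_1,\dots,X_n)$, where $X$ is an independent draw.

Like the source, we take measurability and the existence of the minimizers for granted. We also spell out two conventions on which its proof relies. Section 5 shows that the theorem is false without either one.

* **(a)** $Q_n(f)$ is computed from the labeled sample $(X_i,f(X_i))_{i\le n}$.
* **(b)** The event "$A(f_n)$ holds" is read as $f_n\in\mathcal F$. The two coincide whenever $\mathbb P$ gives no mass to hyperplanes. We use this only for the trivial bound $Q(f_n)\ge Q(f^*)$.

## 3 Consistency of nearest neighbor clustering

We write "w.h.p." for "with probability tending to 1 as $n\to\infty$".

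**Theorem 1 (Consistency; von Luxburg et al., 2007)** *Let $p_n(\varepsilon)=\sup_{f\in\widetilde{\mathcal F}_n}\mathbb P(|Q_n(f)-Q(f)|>\varepsilon)$. Suppose that:*

1. *$K^m(2n)^{(d+1)m^2}p_n(\varepsilon)\to0$ for every $\varepsilon>0$.*
2. *$A_n(\widetilde f^*)$ and $A(f_n)$ hold w.h.p.*
3. *For every $\varepsilon>0$ there is $\delta>0$ such that $|Q(f)-Q(g)|\le\varepsilon$ whenever $f\in\mathcal F$, $g\in\mathcal F_n$ and $L_n(f,g)\le\delta$.*
4. *$m\to\infty$.*

*Then $Q(f_n)\to Q(f^*)$ in probability.*

Call two clusterings *twins* if they agree on $X_1,\dots,X_n$. We need one lemma, which is proved in Section 4.

**Lemma 2 (Seed replacement)** *Let $N=(nK^m)^{5d+12}$, and let $\mathcal G$ be any non-random class of clusterings. There is a random list $\mathcal G'\subset\mathcal G$, independent of the sample and of size at most $(KN)^m$, such that with probability $1-O(1/n)$ every member of $\mathcal G$ of the form $\ell\circ v_S$ has a twin in $\mathcal G'$. The implied constant depends only on $d$.*

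*Proof of Theorem 1.* Put $q=Q(f^*)$. By Condition 2, $Q(f_n)\ge q$ w.h.p. Fix $\varepsilon>0$ and define the good and the bad clusterings by

$$
\mathcal G=\{f\in\widetilde{\mathcal F}_n\mid Q(f)\le q+\varepsilon\},\qquad
\mathcal B=\{f\in\widetilde{\mathcal F}_n\mid Q(f)>q+3\varepsilon\}.
$$

We have to show that $f_n\notin\mathcal B$ w.h.p.

First we find a good candidate. Almost every $x$ lies in the support of $\mathbb P$ and is a continuity point of $f^*$. For such $x$, the function $f^*$ is constant on a ball $U$ centered at $x$ with $\mathbb P(U)>0$, so

$$
\mathbb P\big(\widetilde f^*(x)\ne f^*(x)\big)\le(1-\mathbb P(U))^m\to0 .
$$

By dominated convergence, $\mathbb E L_n(f^*,\widetilde f^*)\to0$. Conditions 2 and 3 now give $\widetilde f^*\in\mathcal F_n\cap\mathcal G$ w.h.p.

Next take the lists $\mathcal G'$ and $\mathcal B'$ from Lemma 2. They are independent of the sample, so all their members satisfy $|Q_n-Q|\le\varepsilon$ except with probability at most $2(KN)^mp_n(\varepsilon)$. This tends to 0 by Conditions 1 and 4, because $N\le n^m$ once $m\ge10d+24$ and $n\ge K^{10d+24}$.

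Hence w.h.p., if $f_n\in\mathcal B$, then $f_n$ has a twin $b\in\mathcal B'$, the candidate $\widetilde f^*$ has a twin $g\in\mathcal G'$, and

$$
q+2\varepsilon<Q_n(b)=Q_n(f_n)\le Q_n(\widetilde f^*)=Q_n(g)\le q+2\varepsilon .
$$

This is impossible, so $f_n\notin\mathcal B$ w.h.p. ∎

## 4 Seed replacement using sorted pools

We hide each seed in a pool of fresh points, and sort the pool so that neighboring entries behave alike. Then we step backwards in all pools at once until the clustering returns to $\mathcal G$.

*Proof of Lemma 2.* Put $L=nK^m$ and $M=L^4$, so that $N=L^{5d+12}$ and $m\le n\le L$. For each $i\in[m]$, form the $i$-th *pool* by drawing $N-1$ fresh independent points from $\mathbb P$ and inserting $X_i$ at a uniformly random position. Let $\mathcal G'$ consist of all functions $\ell\circ v_s\in\mathcal G$ for which each $s_i$ is a fresh point of pool $i$. This list is independent of the sample and has at most $(KN)^m$ members.

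**Sorting.** Let $W=(X_{m+1},\dots,X_n)$, and let $C$ be a list of $M$ further independent draws, called *anchors*. Write each $x\in\mathbb R^d$ as

$$x=c(x)+r(x)u(x),$$

where $c(x)$ is the first nearest anchor, $r(x)=\|x-c(x)\|$, and $u(x)$ is a unit vector, or $0$ if $r(x)=0$. The *type* of $x$ consists of

$$
c(x),\qquad \lfloor d\,u(x)\rfloor\in\mathbb Z^d,\qquad
\big(\operatorname{sign}(\|w-x\|^2-\|w-c\|^2)\big)_{w\in W,\,c\in C},
$$

with signs in $\{-1,0,1\}$. Points $x,y$ of the same type satisfy $\|u(x)-u(y)\|<1$. In particular, an anchor is the only point of its type.

The signs are those of at most $nM$ affine functions of $(x,\|x\|^2)\in\mathbb R^{d+1}$. Let $a(p,D)$ be the largest number of sign vectors of $p$ affine functions on $\mathbb R^D$. A new function splits only those sign classes that meet its zero hyperplane, each into at most three parts. Thus $a(p,D)\le a(p-1,D)+2a(p-1,D-1)$, and $a(p,D)\le(2p+1)^D$ by induction. So the number of types is at most

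$$T=M(2d+1)^d(2nM+1)^{d+1}=O(L^{5d+9}).$$

Sort each pool by type, and within each type by increasing $r$, using a rule that sees only the pools, $W$ and $C$. Denote the sorted pool by $(Y_i(z))_{z\in\mathbb Z_N}$, and let $t_i$ be the place where the inserted seed ends up. Seeds and fresh points have the same law, so the insertion positions are independent of the pools, $W$ and $C$. Consequently

$$
t=(t_1,\dots,t_m)\ \text{ is uniform on }\mathbb Z_N^m\text{ and independent of }(Y,W,C).\tag{1}
$$

For $\tau\in\mathbb Z_N^m$ write $Y(\tau)=(Y_i(\tau_i))_{i\le m}$ and $\tau-k=(\tau_i-k)_{i\le m}$. Then $S=Y(t)$. Put $X_i^k=Y_i(t_i-k)$.

**Shifting.** With probability $1-O(1/n)$, the following hold for all $w\in W$, all $0\le k\le L$, and all $i\in[m]$ and $j\in[m]\setminus\{i\}$.

* **(i)** *$X_i^k$ has the type of $X_i$, and $r(X_i^k)\le r(X_i)$.* This can fail only if some seed is among the first $L$ entries of its type in its pool. By (1), that has probability at most $mLT/N=O(1/L)$.
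* **(ii)** *For some anchor $c$, the distance $\|w-c\|$ lies weakly between $\|w-X_i\|$ and $\|w-X_j\|$.* Given $w$, the $M+2$ distances involved are i.i.d. When they are sorted with ties broken at random, two specified ones are adjacent with probability $2/(M+2)$. The total failure probability is at most $nm^2/M\le1/L$.
* **(iii)** *$\|X_i-X_j^k\|\ge r(X_i)$.* By (1), $(X_i,X_j^k,C)$ has the same law as $(X_i,X_j,C)$. The point $X_j$ is strictly closer to $X_i$ than all anchors with probability at most $1/(M+1)$. The total failure probability is at most $m^2(L+1)/M\le2/L$.

We claim that (i)–(iii) imply

$$
v_{Y(t-k)}(x)=v_S(x)\qquad\text{for every sample point } x \text{ and all } 0\le k\le L.\tag{2}
$$

Let $x\in W$. For each pair of seeds, (ii) gives an anchor with, say, $\|x-X_i\|\le\|x-c\|\le\|x-X_j\|$. By (i), the same chain holds for $X_i^k$ and $X_j^k$, with equality in the same places. So the shift preserves all comparisons between distances from $x$ to the seeds.

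Let $x=X_i$ with $r(x)>0$, and put $y=X_i^k$. By (i), $c(y)=c(x)$ and $0<r(y)\le r(x)$. Therefore

$$
\|x-y\|\le r(x)-r(y)+r(y)\|u(x)-u(y)\|<r(x).
$$

Together with (iii), this gives $v_{Y(t-k)}(x)=i$ for every $k$, including $k=0$.

Finally, let $x=X_i$ with $r(x)=0$. Then $x$ is alone in its type, so the nonempty set $\{j\mid X_j^k=x\}$ does not depend on $k$. This proves (2).

**Returning to $\mathcal G$.** Condition on $Y$ and fix a labeling $\ell$. Let $E$ be the set of $\tau\in\mathbb Z_N^m$ such that $\ell\circ v_{Y(\tau)}\in\mathcal G$, but $\ell\circ v_{Y(\tau-k)}\notin\mathcal G$ for all $k\in[L]$. The translates $E,E-1,\dots,E-L$ are pairwise disjoint, so by (1) the event $t\in E$ has probability at most $1/L$.

Now sum over $\ell$. Except with probability $K^m/L=1/n$, whenever $\ell\circ v_S\in\mathcal G$ there is some $k\in[L]$ with $\ell\circ v_{Y(t-k)}\in\mathcal G$. As $0<k<N$, the tuple $Y(t-k)$ consists of fresh points, so this function lies in $\mathcal G'$. By (2), it is a twin of $\ell\circ v_S$. ∎

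## 5 Examples

The proof is complete. The examples below explain its relation to the original statement and argument. All have $d=1$, $K=2$ and $m=\lceil\log n\rceil\ge2$.

**The symmetrization bound.** Inequality (1) of von Luxburg et al. (2007) reads

$$
\mathbb P\Big(\sup_{f\in\mathcal F_n}|Q_n(f)-Q(f)|\ge\tfrac\varepsilon4\Big)\le
2S_K(\widetilde{\mathcal F}_n,2n)\,
\frac{\sup_{f\in\widetilde{\mathcal F}_n}\mathbb P(|Q_n(f)-Q(f)|\ge\varepsilon/16)}
{\inf_{f\in\widetilde{\mathcal F}_n}\mathbb P(|Q_n(f)-Q(f)|\le\varepsilon/8)},
$$

where $S_K$ is the shattering coefficient. Take $\mathbb P$ uniform on $[0,1]$, predicates that always hold, $\varepsilon=1$, $Q\equiv0$, and

$$Q_n(f)=\mathbb 1\{f(X_1)\ne f(X_2),\ |X_1-X_2|\le\eta\},\qquad 0<\eta<1.$$

The left side is at least $\eta$, since $X_1$ and $X_2$ are seeds. A fixed $f\in\widetilde{\mathcal F}_n$ has fewer than $m$ jumps, and $Q_n(f)=1$ forces both points to lie within $\eta$ of the same jump. This has probability at most $4m\eta^2$. For fixed $n$ the right side is thus $O(\eta^2)$, and the inequality fails for small $\eta$. If $\eta=\eta_n$ decreases fast enough, the example satisfies all hypotheses of Theorem 1.

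**Convention (a) is needed.** Keep $\mathbb P$ and the predicates, and let $Q(f)=\mathbb P(f(X)=2)$. Put $Q_n(f)=-1$ if $Q(f)\ge1/2$ and $f$ jumps at the midpoint of two seeds. Otherwise put $Q_n(f)=Q(f)$. Then $p_n\equiv0$ and Conditions 1–4 hold, but $Q(f_n)\ge1/2$ almost surely, while $Q(f^*)=0$.

**Convention (b) is needed.** Let $\mathbb P$ be concentrated on the rationals, with an atom at each. Let $Q(f)$ and $Q_n(f)$ be the true and empirical mass of cluster 2. Let $A(f)$ say that $f\equiv2$ or $f$ is discontinuous at a rational, and let $A_n(f)$ say that $Q_n(f)>0$. Every member of $\mathcal F_n$ satisfies $A$, and Conditions 1–4 hold as literally written (the first by Hoeffding's inequality). But $\mathcal F$ contains only the constant 2, so $Q(f^*)=1$. Once two seeds differ, cluster 2 of $f_n$ is a single interval of empirical mass at most $1/2$. By the Glivenko–Cantelli theorem, $Q(f_n)\le2/3$ w.h.p.

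## 6 Discussion

We have reduced the consistency theorem to one union bound and one lemma, and the lemma does not involve the quality function. The symmetrization for biased estimators, the shattering coefficient of Voronoi partitions, the intermediate minimizer of $Q$ over $\mathcal F_n$, and the exponential nearest neighbor bound are all gone. What remains is counting, the symmetry of i.i.d. draws, the triangle inequality and dominated convergence. The proof also gives more than was asked. In Condition 1, the factor $K^m(2n)^{(d+1)m^2}$ can be replaced by $(KN)^m=\exp(O(m\log n+m^2))$.

The theorem and the comparison function $\widetilde f^*$ are due to von Luxburg et al. (2007), and our individual ingredients are classical. The convergence of $\widetilde f^*$ is the argument of Cover and Hart (1967). Grouping points by direction is the cone argument of Stone (1977). The count of sign vectors is the usual one for hyperplane arrangements (e.g., Matoušek, 2002). Subdividing space by a random sample follows Clarkson (1987), and orderings whose neighbors are rarely separated appear in Chazelle and Welzl (1989). The disjoint translates come from the standard proof of Poincaré's recurrence theorem, and the pools are relatives of the ghost sample of Vapnik and Chervonenkis (1971). We have not seen these ideas combined as in Lemma 2 before.

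## References

S. Bubeck and U. von Luxburg. Nearest neighbor clustering: A baseline method for consistent clustering with arbitrary objective functions. *Journal of Machine Learning Research*, 10:657–698, 2009.

B. Chazelle and E. Welzl. Quasi-optimal range searching in spaces of finite VC-dimension. *Discrete & Computational Geometry*, 4:467–489, 1989.

K. Clarkson. New applications of random sampling in computational geometry. *Discrete & Computational Geometry*, 2:195–222, 1987.

T. Cover and P. Hart. Nearest neighbor pattern classification. *IEEE Trans. Inf. Th.*, 13(1):21–27, 1967.

J. Fritz. Distribution-free exponential error bound for nearest neighbor pattern classification. *IEEE Trans. Inf. Th.*, 21(5):552–557, 1975.

A. Kontorovich, S. Sabato, and R. Weiss. Nearest-neighbor sample compression: Efficiency, consistency, infinite dimensions. arXiv:1705.08184, 2017.

N. Littlestone and M. Warmuth. Relating data compression and learnability. Manuscript, 1986.

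J. Matoušek. *Lectures on Discrete Geometry*. Springer, 2002.

C. Stone. Consistent nonparametric regression. *Annals of Statistics*, 5(4):595–620, 1977.

V. Vapnik and A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and its Applications*, 16(2):264–280, 1971.

U. von Luxburg, S. Bubeck, S. Jegelka, and M. Kaufmann. Consistent minimization of clustering objective functions. In *Advances in Neural Information Processing Systems 20*, pages 961–968, 2007.
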